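# Sharp excitation thresholds for consistent identification of continuous-time systems under arbitrary deterministic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results in continuous-time system identification usually assume regular sampling and a persistently exciting input of a special form. This paper determines how much excitation is needed when the input is any known bounded signal and the sampling instants are any deterministic sequence. We consider white Gaussian output noise of variance $\sigma^2$ and a compact set of stable models with $n$ poles that contains the true system. Suppose that the summed squared difference between the first $N$ output samples of two models grows at least like $\kappa\sigma^2\log\log N$, uniformly over models that are any fixed distance apart. We prove that a strongly consistent estimator exists if $\kappa>4n$, and that maximum likelihood is consistent in probability if $\kappa>8n$. Neither constant can be lowered. For models with $n$ real poles and relative degree one, we construct experiments with $\kappa=4n$ in which no estimator is consistent, and experiments with $\kappa=8n$ in which maximum likelihood fails. Multisines in steady state have no such threshold: for them, mere divergence of the summed squared differences is necessary and sufficient.

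## 1 Introduction

A continuous-time (CT) model is usually estimated from finitely many noisy samples of a system's output. One reason to prefer such a model is that it does not depend on a sampling period, so irregular records can be used directly. A basic question is then which inputs and sampling patterns allow the true parameters to be recovered as the number of samples $N$ grows.

The Simplified Refined Instrumental Variable method for CT systems (SRIVC) [1] is generically consistent for regularly sampled inputs that come from a hold device [2]. González, Rojas, Pan and Welsh [3] observed that the whole CT input is often known, so that model outputs can be evaluated exactly at any instant. They proved generic consistency of the resulting SRIVC-c estimator for multisines under sufficiently fast regular sampling, and left guarantees for irregular sampling open. Finite-sample results for multisines under slow, but still regular, sampling appear in [4].

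With a known input, the problem is a nonlinear regression. Let $D_N$ be the summed squared difference between the sampled outputs of two models. Classical theory lets $D_N$ grow linearly in $N$ [5]. Wu [6] proved that no consistent estimator exists unless $D_N\to\infty$ for every pair of distinct models. In linear regression with a deterministic design, this condition is also sufficient [7]. For smooth nonlinear models, sufficient conditions are given in [6,8,9], and covering the parameter set as in [10] shows that growth faster than $\log N$ is enough.

The closest earlier result is due to Pronzato [11]. For designs restricted to a finite set, he proved that least squares is weakly consistent under Wu's condition, and strongly consistent if $D_N$ grows faster than $\log\log N$. That restriction fails here, since each sample depends on the entire past of the input. Sufficiency of divergence for Lipschitz regression functions is stated in [12]. We have not re-examined all the hypotheses of that work, but Theorem 5 below shows that Lipschitz dependence and divergence alone are not enough.

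We measure excitation by the growth rate $\kappa$ of $D_N$ in units of $\sigma^2\log\log N$. For a compact set of stable models with $n$ poles, a known bounded input, deterministic sampling and white Gaussian noise,

- we prove that least squares, which is maximum likelihood, is consistent in probability if $\kappa>8n$ and almost surely if $\kappa>8(n+2)$;
- we show that Wu's condition is necessary and sufficient for multisines in steady state, whatever the sampling pattern;
- we construct an estimator that is strongly consistent whenever $\kappa>4n$; and
- we prove that $4n$ and $8n$ are both sharp, using models with real poles and relative degree one.

Thus Wu's condition is not sufficient even for first-order systems. In the worst case, maximum likelihood needs exactly twice the excitation that the problem requires. Either irregular sampling or the intersample behaviour of the input is enough to cause both effects.

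Section 2 formulates the problem and Section 3 analyses least squares. The new estimator is presented in Section 4, and Section 5 constructs the experiments at the two thresholds. Section 6 concludes. Technical lemmas are proved in the Appendix.

## 2 Problem formulation

Let $p$ denote differentiation, and consider the models

$$
G_\theta(p)=\frac{B(p)}{A(p)}=\frac{b_mp^m+\dots+b_0}{a_np^n+\dots+a_1p+1},\qquad \theta=(a,b)\in\mathbb R^{d},
$$

where $n\ge1$, $m\le n$ and $d=n+m+1$. Write $x_\theta(t)=G_\theta(p)u(t)$ for the convolution of the impulse response with the input. The data are

$$
y_k=x_{\theta^*}(t_k)+v_k,\qquad k=1,\dots,N .
$$

We use the following assumptions.

- **(A1)** The true parameter $\theta^*$ belongs to a known compact set $\Theta$. For every $\theta\in\Theta$, the polynomial $A$ has degree $n$ and all its zeros have negative real part.
- **(A2)** The input $u:\mathbb R\to\mathbb R$ is measurable and bounded. The input and the instants $t_k$ are deterministic and known.
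- **(A3)** $\mathbb E\exp(\sum_k c_kv_k)\le\exp(\sigma^2\sum_kc_k^2/2)$ for every finite real sequence $(c_k)$.
- **(A4)** The $v_k$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known.

Assumption (A2) covers both a system started at rest and a system in steady state. It places no restriction on the gaps between samples. Assumption (A3) follows from (A4). It also holds for zero-mean coloured Gaussian noise whose covariance matrices are bounded by $\sigma^2I$.

From now on we normalise by $\sigma$ and set

$$
s_N(\theta)=\sigma^{-1}\big(x_\theta(t_k)\big)_{k\le N},\qquad \xi=\sigma^{-1}(v_k)_{k\le N},\qquad D_N(\theta,\theta')=\|s_N(\theta)-s_N(\theta')\|^2 .
$$

With $\ell_N=\log\log N$, the *excitation index* of the experiment is

$$
\kappa=\inf_{\delta>0}\ \liminf_{N\to\infty}\ \inf_{\substack{\theta,\theta'\in\Theta\\ \|\theta-\theta'\|\ge\delta}}\frac{D_N(\theta,\theta')}{\ell_N}. \tag{1}
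$$

An estimator is *weakly* (respectively *strongly*) *consistent* if it converges to $\theta^*$ in probability (respectively almost surely) for every $\theta^*\in\Theta$. The letter $C$ denotes constants that do not depend on $N$ or $\theta^*$ and may change from line to line.

**Remark 1.** Suppose that for each $\delta>0$ there are estimators whose error exceeds $\delta$ with a probability that tends to zero uniformly in $\theta^*$. Then a strongly consistent estimator exists. Indeed, choose increasing sample sizes $N_j$ at which error at most $1/j$ is achieved with probability at least $1-2^{-j}$. Keep that estimate for $N_j\le N<N_{j+1}$, and apply the Borel–Cantelli lemma.

## 3 The least-squares estimator

Let $\hat\theta_N$ be any measurable global minimiser over $\Theta$ of $\sum_{k\le N}(y_k-x_\theta(t_k))^2$. This is the criterion that the SRIVC-c iterations of [3] are designed to minimise. Our results concern the minimiser, not the convergence of those iterations.

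Comparing the criterion at $\hat\theta_N$ and at $\theta^*$ shows that $z=s_N(\hat\theta_N)-s_N(\theta^*)$ satisfies

$$
\|z\|^2\le2\langle\xi,z\rangle. \tag{2}
$$

### 3.1 Consistency analysis for arbitrary inputs

The analysis rests on Lemma 6 in the Appendix. It says that, for every input and sampling pattern, a ball of fixed radius contains only $O((\log N)^n)$ well-separated model outputs. The numerator degree does not enter this exponent.

**Theorem 1.** *Under (A1)–(A3), the following statements hold.*

1. *For each $\eta>0$ there is a constant $C$, depending only on $\eta$, $\Theta$, $\sigma$ and $\sup|u|$, such that for all $N\ge3$ and $x\ge0$,*
$$
\mathbb P\big\{D_N(\hat\theta_N,\theta^*)>(8+\eta)(n\ell_N+x)+C\big\}\le e^{-x}.
$$
2. *If $\kappa>8n$, then $\hat\theta_N$ is weakly consistent.*
3. *If $\kappa>8(n+2)$, then $\hat\theta_N$ is strongly consistent.*

**Proof.** *Statement 1.* A maximal $\varepsilon$-separated subset of a set is an $\varepsilon$-net for it. By Lemma 6, the set $s_N(\Theta)-s_N(\theta^*)$ therefore satisfies the hypothesis of Lemma 7 with $H=n\ell_N+C$ and $c=2d$. The claim follows from (2).

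*Statement 2.* Take $x=\eta\ell_N$, with $\eta$ so small that $(8+\eta)(n+\eta)<\kappa$, and use (1).

*Statement 3.* For fixed $N$, consider the truncated differences

$$
\mathcal T=\big\{(s_k(\theta)-s_k(\theta^*),0,\dots,0)\in\mathbb R^N:\ \theta\in\Theta,\ k\le N\big\}.
$$

Let $1/N\le\varepsilon\le1\le R$. Take one of the at most $C\log^2N$ index intervals of Lemma 6, and let $k'$ be its right endpoint.

An element of $\mathcal T$ with $k$ in this interval and norm at most $R$ is a truncation of a vector $s_{k'}(\theta)-s_{k'}(\theta^*)$ of norm at most $CR$. These vectors have an $\varepsilon/2$-net of size $C(\log N)^n(R/\varepsilon)^{2d}$, and truncation does not increase distances. The squared distance between two truncations of one vector is the difference of their squared norms. Hence the truncations of each net point are covered by $C(R/\varepsilon)^2$ balls of radius $\varepsilon/2$.

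Lemma 7 thus applies to $\mathcal T$ with $H=(n+2)\ell_N+C$ and $c=2d+2$. Use it with $N=\lceil\exp(e^j)\rceil$ and $x=2\log j$. By (2) and the Borel–Cantelli lemma, almost surely

$$
\limsup_{k\to\infty}D_k(\hat\theta_k,\theta^*)/\ell_k\le8(n+2).
$$

Together with (1), this proves the claim. ∎

### 3.2 Consistency analysis for multisine inputs

Now let

$$
u(t)=\alpha_0+\sum_{l=1}^{m_u}\alpha_l\cos(\omega_lt+\psi_l),\qquad t\in\mathbb R, \tag{3}
$$

with non-zero amplitudes and $0<\omega_1<\dots<\omega_{m_u}$. This case is elementary, for the same reason as the finite designs of [11]: all model outputs lie in a space of bounded dimension.

**Theorem 2.** *Let the input be (3). Under (A1), (A2) and (A4), the following are equivalent.*

1. *$D_N(\theta,\theta')\to\infty$ for all distinct $\theta,\theta'\in\Theta$.*
2. *$\hat\theta_N\to\theta^*$ in probability, uniformly in $\theta^*\in\Theta$.*
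3. *A strongly consistent estimator exists.*
4. *A weakly consistent estimator exists.*

*The implications $1\Rightarrow2\Rightarrow3$ also hold with (A3) in place of (A4).*

**Proof.** The set $s_N(\Theta)$ lies in a subspace of dimension at most $2m_u+1$. Let $\Pi$ be the orthogonal projection onto it. By (2) and (A3),

$$
\mathbb E\,D_N(\hat\theta_N,\theta^*)\le4\,\mathbb E\|\Pi\xi\|^2\le4(2m_u+1).
$$

The functions $D_N$ are continuous and non-decreasing in $N$. Under Statement 1, Dini's theorem shows that they diverge uniformly on the compact set $\|\theta-\theta'\|\ge\delta$. Markov's inequality gives Statement 2. Remark 1 then gives Statement 3, which implies Statement 4.

Finally, if $D_N(\theta,\theta')$ stays bounded for some $\theta\ne\theta'$, the two Gaussian laws of the infinite record are equivalent. No estimator can then be consistent at both points [6]. ∎

In particular, the number of sinusoids assumed in [3] suffices if the average Nyquist rate is exceeded in occasional bursts, however rare.

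**Corollary 3.** *Assume (A1)–(A3), with input (3) and $m_u\ge(n+m)/2$, and let $A$ and $B$ be coprime throughout $\Theta$. Suppose that, for some $T,h>0$, infinitely many disjoint intervals of length $T$ each contain more than $2m_u+\omega_{m_u}T/\pi$ sampling instants at mutual distance at least $h$. Then Statements 1–3 of Theorem 2 hold.*

**Proof.** For $\theta\ne\theta'$, the numerator of $G_\theta-G_{\theta'}$ is a non-zero polynomial of degree at most $n+m$. It cannot vanish at all the points $0,\pm i\omega_l$, so $f=x_\theta-x_{\theta'}$ is a non-zero multisine.

A non-zero multisine with these frequencies has at most $2m_u+\omega_{m_u}T/\pi$ zeros in an interval of length $T$ [13, Part III, Problem 206.2]. The phases of the translates of $f$ range over a compact set, and so do the $h$-separated configurations in $[0,T]$. Each of the intervals therefore contributes at least a fixed positive amount to $\sum_kf(t_k)^2$. ∎

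## 4 A consistent estimator with half the excitation

Least squares selects a single model, and among $e^H$ candidates this can cost a squared error of $8H$. An average of models can instead be placed within squared distance about $2H$ of the true output. Inside a ball of that radius, two points at squared distance more than $4H$ form an obtuse angle at the centre. Whole groups of such points can then be separated by a hyperplane.

The averaging step is a continuous-time progressive mixture [14], analysed through the pathwise relation between likelihood and estimation error [15]. The use of obtuse angles goes back to Rankin [16], and estimation by pairwise tests to Le Cam and Birgé [17].

### 4.1 The algorithm

Suppose that $\kappa>4n$, and put $H=n\ell_N$. Choose $\eta>0$ and $\tau\in(0,1/2)$ such that

$$
\kappa>4n(1+2\eta),\qquad(1-\tau)(1-2\tau)(1+\eta)>1. \tag{4}
$$

Given $\delta>0$, cover $\Theta$ by finitely many non-empty closed cells $\Theta_c\subset\Theta$ of diameter at most $\delta$. For each cell, fix a point $\theta_c\in\Theta_c$ and a maximal $1$-separated subset $\mathcal N_c$ of $s_N(\Theta_c)$.

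**Algorithm 1.**

1. *Split the data.* Draw a standard Brownian bridge $\mathcal B_t$ in $\mathbb R^N$, independent of the data. Set $Y_t=t\sigma^{-1}(y_k)_{k\le N}+\mathcal B_t$ for $0\le t\le1$.
2. *Localise.* Let $\hat z$ be a point of $s_N(\Theta)$ nearest to $Y_\tau/\tau$. Let $\mathcal K$ consist of the points of $\bigcup_c\mathcal N_c$ within distance $H$ of $\hat z$.
3. *Average.* For $\tau\le t\le1-\tau$, let $\bar z_t$ be the mean of the points $w\in\mathcal K$ with weights proportional to
$$
\exp\big(\langle w,Y_t-Y_\tau\rangle-(t-\tau)\|w\|^2/2\big).
$$
Set $\bar z=(1-2\tau)^{-1}\int_\tau^{1-\tau}\bar z_t\,dt$.
4. *Prune.* Let $\mathcal C_c$ be the convex hull of $\{w\in\mathcal N_c:\|w-\bar z\|^2\le2(1+\eta)H\}$. Discard the cells for which this set is empty.
5. *Compare.* For each pair of remaining cells at distance at least $\delta$, take the hyperplane that perpendicularly bisects a shortest segment between their hulls. The winner is the cell on the same side as $(Y_1-Y_{1-\tau})/\tau$.
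6. Return $\theta_c$ for the first remaining cell that loses no comparison. If any step is undefined, return $\theta_1$.

### 4.2 Consistency analysis

**Theorem 4.** *Assume (A1), (A2), (A4) and $\kappa>4n$. Then the following statements hold.*

1. *The error of Algorithm 1 is at most $3\delta$ with probability tending to one, uniformly in $\theta^*$.*
2. *There is a non-randomised, strongly consistent estimator.*

**Proof.** *Statement 1.* Put $z=s_N(\theta^*)$. Let $\Theta_{c^*}$ contain $\theta^*$, and choose $z^\circ\in\mathcal N_{c^*}$ with $\|z^\circ-z\|\le1$. The process $W_t=Y_t-tz$ is a standard Brownian motion, so Steps 2, 3 and 5 use independent noise. All the estimates below are uniform in $\theta^*$.

Theorem 1, with $\sigma/\sqrt\tau$ in place of $\sigma$, gives $\|\hat z-z\|^2=O_P(H)$. Hence $z^\circ\in\mathcal K$ with probability tending to one. We condition on a value of $Y_\tau$ for which this holds. By Lemma 6,

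$$
\log|\mathcal K|\le H+2d\log H+C .
$$

Define

$$
L_t=\frac1{|\mathcal K|}\sum_{w\in\mathcal K}\exp\Big(\langle w-z,W_t-W_\tau\rangle-\frac{t-\tau}2\|w-z\|^2\Big).
$$

The summands are proportional to the weights of Step 3, so Itô's formula gives $dL_t=L_t\langle\bar z_t-z,dW_t\rangle$. Therefore $\log L_{1-\tau}=\mathcal M-\mathcal Q/2$, where

$$
\mathcal M=\int_\tau^{1-\tau}\langle\bar z_t-z,dW_t\rangle,\qquad \mathcal Q=\int_\tau^{1-\tau}\|\bar z_t-z\|^2dt .
$$

Keeping only the summand $w=z^\circ$ gives $\log L_{1-\tau}\ge-\log|\mathcal K|-O_P(1)$. Also, $\exp(\tau\mathcal M-\tau^2\mathcal Q/2)$ has mean at most one, so $\mathcal M\le\tau\mathcal Q/2+O_P(1)$. Combining these bounds with Jensen's inequality,

$$
(1-\tau)(1-2\tau)\|\bar z-z\|^2\le(1-\tau)\mathcal Q\le2H+o_P(H).
$$

By (4), the point $z^\circ$ survives Step 4 with probability tending to one.

Now take two remaining cells $c,c'$ at distance at least $\delta$, and surviving points $w\in\mathcal N_c$ and $w'\in\mathcal N_{c'}$. For large $N$, (1) and (4) give $\|w-w'\|^2\ge4(1+2\eta)H$. Consequently,

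$$
\langle w-\bar z,w'-\bar z\rangle=\tfrac12\big(\|w-\bar z\|^2+\|w'-\bar z\|^2-\|w-w'\|^2\big)\le-2\eta H .
$$

The left-hand side is affine in each of $w$ and $w'$, so the bound extends to all $w\in\mathcal C_c$ and $w'\in\mathcal C_{c'}$. For such points,

$$
\|w-w'\|^2\ge-2\langle w-\bar z,w'-\bar z\rangle\ge4\eta H .
$$

In each comparison involving $c^*$, the vector $z$ is therefore on the correct side of the hyperplane, at distance at least $\sqrt{\eta H}-1$. The noise in Step 5 is independent of the hyperplane and has variance $1/\tau$ in the normal direction. The number of cells does not depend on $N$, so $c^*$ wins all its comparisons with probability tending to one. On this event the returned cell is within $\delta$ of $\Theta_{c^*}$, and the error is at most $3\delta$.

*Statement 2.* Given the data, select the first $\theta_c$ that is within $4\delta$ of the output of Algorithm 1 with conditional probability greater than $1/2$, or $\theta_1$ if there is none.

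By Statement 1 and Markov's inequality, the conditional probability that Algorithm 1 has error at most $3\delta$ exceeds $1/2$, except on an event whose probability tends to zero uniformly. Outside this event $\theta_{c^*}$ qualifies, and every qualifying point is within $7\delta$ of $\theta^*$. Since $\delta$ is arbitrary, Remark 1 applies. ∎

## 5 Examples at the thresholds

Fix disjoint compact intervals $I_1,\dots,I_n\subset(0,1)$ of positive length. Let $\Theta$ be the set of parameters of the models

$$
G(p)=\sum_{i=1}^n\frac{\gamma_i}{1-p/\log\lambda_i},\qquad\lambda_i\in I_i,\quad\gamma_i\in[1,2]. \tag{5}
$$

These models have the real poles $\log\lambda_i$ and $m=n-1$, and they satisfy (A1). The map $(\lambda,\gamma)\mapsto\theta$ is a homeomorphism between compact sets. We may therefore measure parameter distances in the maximum norm of $(\lambda,\gamma)$, without changing $\kappa$.

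We consider two settings, both with $u(t)=0$ for $t<0$.

- **Regular sampling.** The instants are $t_k=k$. We choose a piecewise constant input with $|u|\le1$, which may switch between samples.
- **Irregular sampling.** The input is $u(t)=u_l$ on $[l,l+1)$, for a given sequence in $[-1,1]$. We assume that, for every $L$, each vector in $[-1,1]^L$ is a limit point of $(u_{l-1},\dots,u_{l-L})$ as $l\to\infty$. We choose increasing integer sampling instants.

Almost every realisation of independent noise that is uniform on $[-1,1]$ has the property required in the second setting.

**Theorem 5.** *Consider the model set (5), for any $n\ge1$, and assume (A4). In each of the two settings, the following statements hold.*

1. *There is an experiment with $\kappa=4n$ in which no estimator, randomised or not, is weakly consistent.*
2. *There is an experiment with $\kappa=8n$ in which least squares is not weakly consistent, although a strongly consistent estimator exists.*

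In the first experiment, the infinite record distinguishes any two given systems without error. Pairwise singularity is known not to imply consistent estimability in abstract statistical models [18]. The construction below produces this effect by embedding a hidden path in a tree, as in [19], into the location of each pole. Masks then couple the $n$ trees, so that a change in even one pole produces the full excitation.

### 5.1 Construction

Take $\beta=1$ for Statement 1 and $\beta=2$ for Statement 2. Let $o_i$ be the midpoint of $I_i$, and let $j_0$ be a large integer. In this section the constants $C$ do not depend on $j_0$.

Set $\rho_{j_0-1}=e^{-j_0}$. For $j\ge j_0$, define

$$
Q_j=\lceil e^j\rceil,\qquad T_j=\sqrt{2\log Q_j},\qquad\mu_j=\beta T_j-j^{1/4},
$$

$$
\mathcal Z_j=\{l/j^2:\ l\in\mathbb Z,\ |l|\le j^5\}^n,\qquad\rho_j'=\frac{\rho_{j-1}}{2|\mathcal Z_j|},\qquad\rho_j=\frac{\rho'_j}{2Q_j}.
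$$

Then $\mu_j^2\sim2\beta^2j$ and $\log(1/\rho_j)\sim j^2/2$.

Let $e_1,e_2,\dots$ be orthonormal vectors. If $\beta=1$, let $e_0$ be a further unit vector orthogonal to them. If $\beta=2$, let $e_0=0$. We define two continuous functions on $[-1,1]$.

- The *code* $\phi_j(x)$ equals $e_0$ for $x\le\rho_j$. For $w\ge1$, it equals $e_w$ on the *code interval* $[2w\rho_j,(2w+1)\rho_j]$. In the gap between the values $e_w$ and $e_{w+1}$ it equals $e_w\cos a+e_{w+1}\sin a$, where $a$ increases linearly from $0$ to $\pi/2$.
- The *mask* $Z_j(x)\in\mathbb R^n$ is zero for $x\le\rho'_j$. It is constant on each *mask interval* $[2w\rho'_j,(2w+1)\rho'_j]$, $w\ge1$, and these constants run cyclically through $\mathcal Z_j$. It is linear in the gaps, so each component $Z_{j,i}$ has Lipschitz constant at most $2j^3/\rho'_j$.

Call $[w\rho_{j-1},(w+1)\rho_{j-1}]$, $w\ge1$, a *parent interval* of level $j$. It contains one mask interval for each element of $\mathcal Z_j$. Each of these contains $Q_j$ code intervals, which are parent intervals of level $j+1$.

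Let $S_j(\theta)$ be the vector with the following entries, for $1\le i,l\le n$:

$$
\underbrace{\mu_j\gamma_i\,\phi_j(\lambda_i-o_i)}_{\text{code entries}},\qquad\underbrace{j\gamma_i\lambda_i+\gamma_lZ_{j,i}(\lambda_l-o_l)}_{\text{mask entry }(i,l)},\qquad\underbrace{j^4\gamma_i}_{\text{gain entries}}. \tag{6}
$$

By Lemma 8, in either setting there is an experiment whose normalised output sequence is

$$
s_\infty(\theta)=\sum_{j\ge j_0}V_jS_j(\theta)+r(\theta). \tag{7}
$$

Here $V_j$ is a linear isometry into the coordinates $N_{j-1}<k\le N_j$, which we call block $j$. Writing $r_N$ for the first $N$ entries of $r$, we have

$$
\log\log N_J\le(1+o(1))\frac{J^2}2,\qquad\sup_\theta\|r(\theta)\|\le\frac C{j_0},\qquad\sup_N\mathbb E\sup_\theta|\langle\xi,r_N(\theta)\rangle|\le C. \tag{8}
$$

### 5.2 Proof of Theorem 5

*The excitation index.* Fix $\delta>0$. We claim that, for all large $j$ and all pairs at distance at least $\delta$,

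$$
\|S_j(\theta)-S_j(\theta')\|^2\ge2n\mu_j^2/\beta=(4\beta n+o(1))\,j. \tag{9}
$$

If $|\gamma_i-\gamma_i'|\ge j^{-3}$ for some $i$, a gain entry contributes at least $j^2$, and (9) holds. We may thus assume that all gains differ by less than $j^{-3}$. Then $|\lambda_i-\lambda_i'|\ge\delta$ for some $i$.

Call pole $l$ *resolved* if $|\lambda_l-\lambda_l'|\ge4\rho_j$ and $\max(\lambda_l,\lambda_l')\ge o_l+2\rho_j$. The two code vectors of a resolved pole are orthogonal. Both have unit norm if $\beta=1$, and at least one does if $\beta=2$. A resolved pole therefore contributes at least $2\mu_j^2/\beta$, which proves (9) when all poles are resolved.

If pole $l$ is not resolved, its two masks either both vanish or differ by at most $4j^3/Q_j$ in each component. The mask entry $(i,l)$ then differs by at least $j\delta-2$ for large $j$. Its square is of order $j^2$, which proves (9) in this case too.

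For $N_J\le N<N_{J+1}$, summing (9) and using (7) and (8) gives

$$
D_N(\theta,\theta')\ge(4\beta n-o(1))J^2/2,\qquad \ell_N\le(1+o(1))J^2/2,
$$

uniformly over the pairs considered. Hence $\kappa\ge4\beta n$. Once the two failures below are established, Theorems 4 and 1 force equality.

*Statement 1.* We define two priors, $\pi_1$ and $\pi_3$. Under $\pi_w$, all gains equal one, and each offset $\lambda_i-o_i$ lies in $[w\rho_{j_0-1},(w+1)\rho_{j_0-1}]$. At each level, independently for each pole, choose uniformly a mask interval in the current parent, and then a code interval in that mask interval. The resulting nested intervals determine $\lambda_i$. The supports of the two priors are a positive distance apart.

Introduce an idealised record by making two changes. Delete $r(\theta)$ from (7). In the term $j\lambda_i$ of (6), replace $\lambda_i$ by $\underline\lambda_{i,j}$, the smallest value allowed by its parent interval of level $j$.

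The mean of the record changes by at most $C/j_0+\sum_jnj\rho_{j-1}\le C/j_0$ in norm. Its law therefore changes by at most $C/j_0$ in total variation. In the idealised record, block $j$ depends only on its own noise and on the choices made at levels up to $j$. Its component orthogonal to the range of $V_j$ is independent noise and can be ignored.

Condition on all choices and all noise at levels below $j$, and examine the three groups of entries in block $j$.

- Given also the mask intervals chosen at level $j$, the code entries of each pole have mean $\mu_je_w$, with $w$ uniform over $Q_j$ indices. By Lemma 9, their law is within $2e^{-\sqrt j/2}$ of pure noise, whichever mask intervals were chosen.
- The $n^2$ mask entries are independent. Each is the sum of $j\underline\lambda_{i,j}$, a uniform variable on a grid of $2j^5+1$ points with spacing $j^{-2}$, and standard normal noise. The first term is a shift by at most $j^3$ grid steps plus a remainder smaller than $j^{-2}$. Removing it changes the law by at most $2j^{-2}$.
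- The gain entries have a fixed law.

The conditional law of block $j$ is thus within $Cj^{-2}$ of a law $\mathbb Q_j$ that depends on neither the conditioning nor the prior. Replace the blocks one at a time, starting with the last. This shows that, for every $J$ and under either prior, the law of the first $N_J$ samples is within $C/j_0$ of $\mathbb Q_{j_0}\otimes\dots\otimes\mathbb Q_J$.

Fix $j_0$ so large that the two laws are within $1/2$ of each other for every $J$. By dominated convergence, a weakly consistent estimator would identify the prior with error probabilities tending to zero. This is a contradiction.

*Statement 2.* Take $\gamma_i^*=1$ and $\lambda_i^*<o_i$ for all $i$, and let $N=N_J$. Least squares maximises

$$
\Lambda(\theta)=2\langle\xi,s_N(\theta)-s_N(\theta^*)\rangle-D_N(\theta,\theta^*).
$$

Put $\Delta(\theta)=\sum_{j\le J}V_j(S_j(\theta)-S_j(\theta^*))$. By (8), uniformly in $\theta$,

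$$
\Lambda(\theta)=2\langle\xi,\Delta(\theta)\rangle-\|\Delta(\theta)\|^2+O(\|\Delta(\theta)\|)+O_P(1). \tag{10}
$$

The set $\Theta'=\{\theta:\lambda_i\le o_i\text{ for all }i\}$ is a neighbourhood of $\theta^*$ in $\Theta$. On it all codes and masks vanish, so $\Delta(\theta)$ lies in a deterministic subspace of dimension at most $2n$. Hence (10) gives $\sup_{\Theta'}\Lambda=O_P(1)$.

We now build a noise-dependent competitor $\tilde\theta$. All its gains equal one, and its offsets lie in $[\rho_{j_0-1},2\rho_{j_0-1}]$. At level $j$, make two choices for each pole.

1. Choose a mask interval whose value has $i$th component within $j^{-2}$ of $j(\lambda_i^*-\underline\lambda_{i,j})$, for every $i$.
2. Among its $Q_j$ code intervals, choose the one whose coordinate in $V_j^\top\xi$ is largest. For pole $i$, call this largest value $X_{j,i}$.

The mask entries of $S_j(\tilde\theta)-S_j(\theta^*)$ are $O(j^{-2})$, so their total contribution to (10) is $O_P(1)$. Also, $\|\Delta(\tilde\theta)\|=O(J)$.

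The first choice depends only on earlier blocks. Hence $X_{j,i}$ is distributed as the maximum of $Q_j$ independent standard normal variables, and the Gaussian tail estimate gives

$$
\mathbb P\{X_{j,i}<T_j-1\}\le\exp\big(-e^{T_j}/(CT_j)\big).
$$

These probabilities are summable. Almost surely, for all large $j$, the code entries of each pole therefore contribute

$$
2\mu_jX_{j,i}-\mu_j^2\ge\mu_j(j^{1/4}-2)\ge j^{3/4}.
$$

Consequently, $\Lambda(\tilde\theta)\ge J^{7/4}/2-O_P(J)$, and $\mathbb P\{\hat\theta_{N_J}\in\Theta'\}\to0$. Least squares is thus inconsistent at $\theta^*$. Since $\kappa\ge8n>4n$, Theorem 4 provides a strongly consistent estimator. ∎

**Remark 2.** These failures are not boundary effects. Replace the range of the gains in (5) by $[1-\epsilon,2]$, with $0<\epsilon<1$. The parameters used above can then be taken in the interior of $\Theta$, and the same proof gives both failures with $\kappa\ge4\beta n(1-\epsilon)^2$.

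## 6 Conclusions

For compact sets of stable CT models with $n$ poles, known bounded inputs, deterministic sampling and white Gaussian noise, the worst-case excitation threshold for consistent identification is $4n\sigma^2\log\log N$. The threshold for weak consistency of maximum likelihood is $8n\sigma^2\log\log N$. For multisines in steady state, divergence at any rate is necessary and sufficient. This settles the irregular-sampling question of [3] as far as weak consistency of the minimiser of its criterion is concerned.

The exact constant for almost sure convergence of least squares remains open; it lies between $8n$ and $8(n+2)$. Sharpness was proved for real poles and relative degree one, so other model sets may allow smaller constants. We make no claim that Algorithm 1 is computationally efficient, and we have not treated inputs or sampling instants that depend on past measurements.

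## 7 Appendix

**Lemma 6.** *Under (A1) and (A2), there is a constant $C$, depending only on $\Theta$, $\sigma$ and $\sup|u|$, such that the following hold for all $N\ge3$.*

1. *Let $k\le N$ and $N^{-2}\le\varepsilon\le1\le R$. An $\varepsilon$-separated subset of $s_k(\Theta)$ contained in a ball of radius $R$ has at most $C(\log N)^n(R/\varepsilon)^{2d}$ points.*
2. *The set $\{1,\dots,N\}$ splits into at most $C\log^2N$ intervals such that $D_{k'}\le C(D_k+1)$ on $\Theta\times\Theta$ whenever $k$ and $k'$ lie in the same interval.*

**Proof.** By the gain of a stable proper transfer function we mean its induced norm on bounded signals. Fix a denominator $A_0$ from $\Theta$ and put $E=A_0-A$. For $A$ near $A_0$, the gain of $E/A_0$ is at most $1/2$, and

$$
\frac BA=\sum_{j\ge0}\frac{BE^j}{A_0^{j+1}}.
$$

By compactness, $\Theta$ splits into finitely many pieces on which such an expansion holds. Truncate it after $j=M=\lceil C\log N\rceil$. The resulting outputs satisfy $\|\tilde s_k(\theta)-s_k(\theta)\|\le N^{-2}/4$ for all $k\le N$. On each piece, $\tilde s_k$ is a polynomial map of degree at most $M$ in $a$ and at most one in $b$.

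*Statement 1.* Fix a piece. Let $\mathcal V\subset\mathbb C^k$ be the Zariski closure of the image of $\mathbb C^d$ under its polynomial map. This variety is irreducible, of some dimension $d'\le d$. The case $d'=0$ is trivial.

A generic affine subspace of codimension $d'$ meets $\mathcal V$ in $\deg\mathcal V$ points, each with a non-empty fibre of dimension $d-d'$. Add $d-d'$ generic affine equations in $(a,b)$. We obtain $d$ equations with finitely many solutions, and at least $\deg\mathcal V$ of them.

Each equation has degree at most $M$ in $a$ and at most one in $b$. By the multihomogeneous Bézout theorem [20], the number of isolated solutions is at most the coefficient of $X^nY^{m+1}$ in $(MX+Y)^d$. Hence

$$
\deg\mathcal V\le\binom dnM^n .
$$

We also use the classical volume bounds for algebraic varieties [21]. The $2d'$-dimensional volume of $\mathcal V$ in a ball of radius $\varrho$ is at most $\deg\mathcal V\cdot\pi^{d'}\varrho^{2d'}/d'!$. By Lelong's inequality, it is at least $\pi^{d'}\varrho^{2d'}/d'!$ if the centre lies on $\mathcal V$.

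The separated points that come from our piece have approximants on $\mathcal V$ that are $\varepsilon/2$-separated. The open balls of radius $\varepsilon/4$ around these are disjoint and lie in a ball of radius $3R$. There are thus at most $\deg\mathcal V\,(12R/\varepsilon)^{2d}$ of them. Summing over the pieces proves the statement.

*Statement 2.* Each truncated model has the form $P/A_0^{M+1}$, where $\deg P\le n(M+1)$ and the coefficients of $P$ are at most $C^M$ in modulus. For $l\le n(M+1)$, the filter $p^l/A_0^{M+1}$ is a product of $M+1$ proper factors $p^{l_i}/A_0$, so its gain is at most $C^M$.

Concatenating over the pieces, we can write the $k$th entry of $\tilde s_N(\theta)$ as $\langle\varphi_k,c(\theta)\rangle$. These vectors have dimension at most $C\log N$ and norm at most $N^C$. Put

$$
\Gamma_k=N^{-C'}I+\sum_{i\le k}\varphi_i\varphi_i^\top,
$$

with $C'$ so large that $N^{-C'}\|c(\theta)-c(\theta')\|^2\le1$ throughout $\Theta$.

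The sequence $\log\det\Gamma_k$ is non-decreasing, and its total increase for $k\le N$ is at most $C\log^2N$. Group the indices by the value of $\lfloor\log_2\det\Gamma_k\rfloor$. If $k\le k'$ lie in one group, the eigenvalues of $\Gamma_k^{-1}\Gamma_{k'}$ are at least one and their product is at most two. Thus $\Gamma_{k'}\preceq2\Gamma_k$. Apply this to $c(\theta)-c(\theta')$ and use the approximation bound. For $k'\le k$ the claim is immediate. ∎

**Lemma 7.** *Assume (A3), and let $\mathcal T\subset\mathbb R^N$, $H\ge0$ and $c\ge1$. Suppose that, whenever $1/N\le\varepsilon\le1\le R$, the points of $\mathcal T$ of norm at most $R$ are covered by $e^H(2R/\varepsilon)^c$ balls of radius $\varepsilon$. Then, for $\eta>0$ and $x\ge0$, with probability at least $1-e^{-x}$ every $z\in\mathcal T$ that satisfies (2) obeys*

$$
\|z\|^2\le(8+\eta)(H+x)+C(\eta,c).
$$

**Proof.** We use chaining [22], keeping track of the leading constant. Fix an integer $R\ge1$ and put $X=H+x+(c+3)\log(2R)$. Let $K=\lfloor\log_2N\rfloor$. For $z\in\mathcal T$ with $\|z\|\le R$, let $z_k$ be the centre of a covering ball of radius $2^{-k}$ that contains $z$, for $0\le k\le K$.

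Consider the following bounds, each required simultaneously for all such $z$:

$$
\langle\xi,z_0\rangle\le(R+1)\sqrt{2X},
$$

$$
\langle\xi,z_k-z_{k-1}\rangle\le3\cdot2^{-k}\sqrt{4X+(4c+2)k}\qquad(1\le k\le K),
$$

$$
\langle\xi,z-z_K\rangle\le2N^{-1/2}\max_i|\xi_i|\le2N^{-1/2}\sqrt{2X+2\log(2N)} .
$$

By (A3) and a union bound, each line fails with probability at most $e^{-x}(2R)^{-3}$. The sum of these probabilities over the three lines and all $R$ is less than $e^{-x}$.

Outside the exceptional event, adding the lines gives $\langle\xi,z\rangle\le(R+C)\sqrt{2X}$. For $z\ne0$, take $R=\lceil\|z\|\rceil$. Then (2) yields

$$
\frac{\|z\|^4}{(\|z\|+C)^2}-8(c+3)\log(2\|z\|+2)\le8(H+x).
$$

The left-hand side is at least $8\|z\|^2/(8+\eta)$ once $\|z\|$ exceeds a constant that depends only on $\eta$ and $c$. ∎

**Lemma 8.** *In each setting of Section 5, there is an experiment that satisfies (7) and (8).*

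**Proof.** Let $I\subset(0,1)$ be the convex hull of $I_1,\dots,I_n$. Since these intervals are disjoint, (6) can be written as

$$
S_j(\theta)=\sum_i\gamma_iF_j(\lambda_i)
$$

for one map $F_j$, which we extend linearly between the intervals. The dimension, supremum norm and Lipschitz constant of $F_j$ are all at most $B_j=Cj^4/\rho_j$. By linearity, it suffices to shape the response of the first-order system $1/(1-p/\log\lambda)$, simultaneously for all $\lambda\in I$.

*Polynomial approximation.* Let $M=\lceil Cj^3B_j\rceil$. Put $L=M$ for regular sampling and $L=1$ for irregular sampling, and set $\nu=\lambda^{1/L}$. Starting from rest, apply the values $w_{M-1},\dots,w_0$ on consecutive intervals of length $1/L$. The final output is $(1-\nu)\sum_{l<M}w_l\nu^l$. We call such a function of $\lambda$ a *profile*.

Jackson's theorem [23] states that a function with Lipschitz constant $K$ on an interval of length $a$ is within $CKa/M$ of a polynomial of degree less than $M$. It holds for vector-valued functions with the same constant, because the approximant is an average against a non-negative kernel.

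Uniformly in $L$, the function $L(1-\nu)$ is Lipschitz in $\lambda$ and lies between two positive constants. The derivative $d\nu/d\lambda$ is of order $1/L$. Apply Jackson's theorem in the variable $\nu$ to $F_j/(L(1-\nu))$, and to the same function multiplied by $-\lambda$. This gives vectors of profiles $P_j$ and $\tilde P_j$ with

$$
\|P_j(\lambda)-F_j(\lambda)\|\le j^{-3},\qquad\|\tilde P_j(\lambda)+\lambda F_j(\lambda)\|\le j^{-3},\qquad\lambda\in I .
$$

By Markov's polynomial inequality [23], their Lipschitz constants are at most $CM^2B_j\le e^{Cj^2}$.

A polynomial of degree less than $M$ that is bounded by one on a subinterval of $[0,1]$ of length $a$ has coefficients of modulus at most $(C/a)^M$. This follows by expanding it in Chebyshev polynomials. The coefficients $w_l$ of our profiles are therefore at most $(CM)^{M+2}$ in modulus. Choose an integer $R_j\le(CM)^{2M+4}$ so large that $\sigma P_j/\sqrt{R_j}$ and $\sigma\tilde P_j/\sqrt{R_j}$ have all coefficients in $[-1,1]$.

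*Irregular sampling.* For each coordinate of $\sigma P_j/\sqrt{R_j}$, take $R_j$ samples. Take them at instants where the recent input values approximate its coefficient vector, padded with sufficiently many zeros. Such instants occur arbitrarily late, and $\max I<1$. We can therefore arrange that the $k$th sample of the experiment differs from its target by at most $\sigma2^{-k}/j_0$, uniformly in $\lambda$. The isometry $V_j$ repeats each coordinate $R_j$ times and divides by $\sqrt{R_j}$.

*Regular sampling.* The sampled response obeys $x_k=\lambda x_{k-1}+f_k(\lambda)$, where $f_k$ is the profile applied on $[k-1,k)$. For each coordinate, use $R_j$ pairs of consecutive sampling intervals. Apply that coordinate of $\sigma P_j/\sqrt{R_j}$ in the first interval of each pair, and that of $\sigma\tilde P_j/\sqrt{R_j}$ in the second.

If the approximations were exact, the first sample of each pair would be the corresponding coordinate of $\sigma F_j/\sqrt{R_j}$, and the second would be zero. This defines $V_j$. The actual error is the response of the recursion to the approximation errors. As an operator on $\ell^2$, the recursion is bounded and Lipschitz in $\lambda\in I$.

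*The bounds.* In both settings, the approximation errors of level $j$ add a term $r^{(j)}(\lambda)\in\ell^2$ to the normalised response. Its norm is at most $Cj^{-3}$ and its Lipschitz constant is at most $e^{Cj^2}$. The same holds for its truncations. Dudley's entropy bound [22] then gives

$$
\mathbb E\sup_{\lambda\in I}|\langle\xi,r_N^{(j)}(\lambda)\rangle|\le C\int_0^{Cj^{-3}}\sqrt{\log\big(2+e^{Cj^2}/\varepsilon\big)}\,d\varepsilon\le Cj^{-2}.
$$

Summing over $j$, and including the errors $2^{-k}/j_0$ in the irregular setting, proves the last two bounds in (8).

Finally, block $j$ has at most $2B_jR_j$ samples. Since $\log M=(1+o(1))j^2/2$, this gives $\log\log N_J\le(1+o(1))J^2/2$. ∎

**Lemma 9.** *Let $e_1,\dots,e_Q$ be orthonormal, $T=\sqrt{2\log Q}$ and $T/2\le\mu\le T$. The total variation distance between $Q^{-1}\sum_w\mathcal N(\mu e_w,I)$ and $\mathcal N(0,I)$ is at most $2e^{-(T-\mu)^2/2}$.*

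**Proof.** This is the standard truncated second-moment argument. Under $\mathcal N(0,I)$, the likelihood ratio is the average of the independent variables $L_w=e^{\mu\xi_w-\mu^2/2}$. Put $\tilde L_w=L_w\mathbf 1\{\xi_w\le T\}$ and $\epsilon=e^{-(T-\mu)^2/2}$. Gaussian tail bounds give

$$
\mathbb E(L_w-\tilde L_w)\le\epsilon,\qquad Q^{-1}\mathbb E\tilde L_w^2\le\exp\Big(-\frac{T^2}2+\mu^2-\frac{(2\mu-T)^2}2\Big)=\epsilon^2 .
$$

Hence $\mathbb E|Q^{-1}\sum_wL_w-1|\le3\epsilon$. The total variation distance is half of this expectation. ∎
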